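# Superattracting Fixed Points of Looped Neural Networks Nearly Attain the Bézout Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Ke, Li, Liang, Shi and Song constructed a looped network $x\mapsto g(Wx+b)$ of width $d$, with a quartic activation, that has $2^d$ fixed points attracting at a linear rate. We improve the number and the rate together. With the same activation, a network of width $d$ can have $4^{d-O(\log^2 d)}$ fixed points at which the Jacobian is nilpotent, so that nearby orbits converge doubly exponentially. Bézout's theorem allows at most $4^d$, and we show that the contraction criterion of Ke et al. never certifies more than $2^d$.

We also determine the cost of faster settling. Suppose that the activation is a Chebyshev polynomial of degree $k$, that no neuron sits at a critical point, and that the $\tau$-th power of the Jacobian vanishes. The maximum number of such fixed points is $k^{d-\Lambda}$, where $\Lambda$ lies between $d/\tau$ and $O_k(d\log^2\tau/\tau)$. For ReLU, the method gives $2^{d-O(\log^2d)}$ fixed points that nearby orbits reach exactly within $d$ loops.

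## 1 INTRODUCTION

A looped neural network applies one layer repeatedly until its state settles. The number of attracting fixed points limits how many different answers it can return. The Jacobian at a fixed point governs how many loops are needed to refine that answer.

Ke et al. [KLL+24] study both quantities through the Banach fixed point theorem. Their criterion asks that every row of the Jacobian have $\ell_1$-norm below one. For a quartic and an exponential activation they obtain $2^d$ robust fixed points, with contraction constants $0.92$ and $0.85$. Their networks are small perturbations of $d$ independent bistable neurons.

A neuron with a degree-$k$ activation can fold an interval $k$ times, and a chain of neurons multiplies the folds. This suggests aiming for $k^d$ fixed points. However, a chain also delays its signal, and feedback through a long delay tends to be slow or unstable. Compensating each delay with a delay line of equal length would use half of the neurons. We therefore ask:

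<p align="center"><i>Must a looped network with nearly the maximum number of fixed points converge slowly to them?</i></p>

It need not. We use about $\log_2d$ chains whose lengths double, wired so that the shorter chains compensate for the delays of the longer ones. Every chain still stores its own information. With only $O(\log^2d)$ further neurons, all eigenvalues are placed at zero, at all the constructed fixed points simultaneously.

**Our contributions:**

- For Chebyshev activations of degree $k$, we construct $k^{d-O_k(\log^2d)}$ superattracting fixed points (Theorem 4.1). This covers all quadratics and the quartic of [KLL+24].
- We give a version whose basin radius and noise tolerance do not depend on $d$ (Theorem 4.2). For unsaturated fixed points, its loss in the exponent is optimal up to a squared logarithm (Theorem 4.3).
- For an activation whose graph crosses a line $k$ times, we obtain the same count with arbitrarily small spectral radius (Theorem 4.4).
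- We apply these results to both activations of [KLL+24], and to tanh and ReLU (Theorems 5.1 and 5.2).

**Roadmap.** Section 2 discusses earlier work and Section 3 sets up the definitions. Section 4 proves the main theorems, Section 5 specializes them, and Section 6 concludes. The appendix constructs the controller and the chains.

## 2 RELATED WORK

Section 2.1 concerns counts of attractors in networks, Section 2.2 concerns polynomial iteration, and Section 2.3 credits the techniques we build on.

### 2.1 Fixed Points of Looped and Recurrent Networks

The closest work is [KLL+24], whose model we use. For continuous-time sigmoidal networks, [CLS06] gives conditions for $3^d$ equilibria, of which $2^d$ are stable. For nondegenerate competitive threshold-linear networks, [CGM19] bounds the number of stable equilibria by $2^{d-1}$. Stable states of randomly coupled bistable units are studied in [SSA14, MLP26]. Recent constructions give exponentially many memories [SKL26] and superpolynomially many limit cycles [KKMN26]. We know of no earlier construction that approaches the Bézout bound while keeping the spectral radius bounded away from one.

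### 2.2 Attracting Fixed Points of Polynomials

A real univariate polynomial of degree $k$ has at most $\lceil k/2\rceil$ real attracting fixed points [CK16]. Uncoupled neurons therefore give at most $\lceil k/2\rceil^d$. For a quadratic this number is one, as [KLL+24] also observes in dimension one. With coupling, Theorem 4.1 gives $2^{d-O(\log^2d)}$.

### 2.3 Folding and Delay Compensation

Composing folds to produce exponentially many preimages is standard in the study of depth [MPCB14, Tel16]. Placing all eigenvalues at zero is known as deadbeat control. Compensation of delays goes back to Smith [Smi57], and Brasch and Pearson [BP70] showed that several inputs and outputs allow pole placement by a compensator of low order. Those results motivated our controller, although its proof does not use them. We also use the familiar Newton iteration for the inverse square root.

## 3 PRELIMINARY

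We fix notation in Section 3.1, define the fixed points of interest in Section 3.2, and record two tools in Section 3.3.

### 3.1 Notations

We write $[d]=\{1,\dots,d\}$. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$-norm of a row. The symbol $y^+$ denotes the value of a state variable $y$ after one update. For a given integer $k\ge2$, put
$$\Delta(d):=14(k+1)\lceil\log_2d\rceil^2 .$$

The Chebyshev polynomials are defined by $\mathsf T_N(\cos\theta)=\cos N\theta$. They satisfy $\mathsf T_M\circ\mathsf T_N=\mathsf T_{MN}$. The polynomial $\mathsf T_N$ has $N$ distinct real roots, and each root $u$ satisfies
$$(1-u^2)\,\mathsf T_N'(u)^2=N^2. \tag{1}$$
We call $g$ a *Chebyshev activation of degree $k$* if $g=A_1\circ\mathsf T_k\circ A_2$ for invertible real affine maps $A_1,A_2$. Every quadratic is one.

### 3.2 Looped Neural Networks

**Definition 3.1** (Looped network, [KLL+24]). A looped network of width $d$ iterates $x^{(t)}=f(x^{(t-1)})$, where $f(x)=g(Wx+b)$. Here $W\in\mathbb R^{d\times d}$ has rows $w_j$, the bias is $b\in\mathbb R^d$, and $g:\mathbb R\to\mathbb R$ acts on each coordinate.

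We count a fixed point $p$ only if $g$ is $C^1$ near each coordinate of $z=Wp+b$. Its Jacobian is $J_p=\operatorname{diag}(g'(z))W$.

**Definition 3.2** (Superattraction and saturation). A fixed point $p$ is *superattracting* if $J_p$ is nilpotent. Neuron $j$ is *saturated* at $p$ if $g'(z_j)=0$. We call $p$ *unsaturated* if no neuron is saturated there.

If $g$ is smooth and $J_p^\tau=0$, then $\tau$ loops square a small error, up to a constant factor.

### 3.3 Basic Tools

**Lemma 3.3** (Bézout's inequality, see [Ful98]). A system of $n$ polynomial equations of degree at most $k$ in $n$ unknowns has at most $k^n$ solutions at which its Jacobian is invertible.

The next lemma lets us design the dynamics in convenient coordinates.

**Lemma 3.4** (Realization). Let $F(y)=Vg(Ay+\beta)+c$ be a map of $\mathbb R^n$ that uses $d$ neurons, meaning that $A\in\mathbb R^{d\times n}$. Let $f(x)=g(AVx+Ac+\beta)$. Then $y\mapsto g(Ay+\beta)$ is a bijection from the fixed points of $F$ to those of $f$. Corresponding fixed points have the same preactivations, and their Jacobians have the same nonzero eigenvalues.

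*Proof.* Put $G(y)=g(Ay+\beta)$ and $\pi(x)=Vx+c$. Then $F=\pi\circ G$ and $f=G\circ\pi$, so $G$ and $\pi$ are mutually inverse on the fixed points. With $D=\operatorname{diag}(g'(Ay+\beta))$, the two Jacobians are $V(DA)$ and $(DA)V$. ∎

## 4 MAIN RESULTS

Section 4.1 gives the main construction and Section 4.2 its robust version. Section 4.3 proves the converse. Section 4.4 treats general activations.

### 4.1 Superattracting Fixed Points

We call each chain, together with its local circuitry, a *lane*. A lane of length $\ell$ can rest at any of $k^{\ell-1}$ inputs. At every one of them, its linearization is the same pure delay of $\ell$ steps. A single linear controller therefore serves all combinations of resting inputs.

**Theorem 4.1** (Main result). Let $g$ be a Chebyshev activation of degree $k\ge2$, and let $d\ge2$. Some looped network of width $d$ has at least $k^{d-\Delta(d)}$ unsaturated superattracting fixed points.

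*Proof.* Let $n\ge2$ and $r=\lceil\log_2n\rceil$. Lemma A.1 provides lengths $\ell_1,\dots,\ell_r$ with sum $n-1$. Take the lanes of Lemma B.1 with these lengths, and connect them by Lemma A.3 with $h(\omega)=\omega$ and $\kappa=1$. This gives a map $F$ together with
$$\prod_{i=1}^r k^{\ell_i-1}=k^{n-1-r}$$
of its fixed points. At each of them, lane $i$ has response $\omega^{\ell_i}$. By Lemmas A.1 and A.3, the Jacobian of $F$ has no nonzero eigenvalue there.

We next count neurons. The map $F$ applies $\mathsf T_k$ to $n-1-r$ affine forms of the state, at one neuron each. Its other coordinates are affine combinations of $10r+r(2r+1)$ terms, each an affine form or the square of one.

For distinct $\beta_0,\dots,\beta_k$, the polynomials
$$g(z+\beta_i)=\sum_{j=0}^k\beta_i^j\,g^{(j)}(z)/j!$$
span all polynomials of degree at most $k$, since the Vandermonde matrix is invertible. Each term thus costs $k+1$ neurons. Lemma 3.4 now gives a looped network of width
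$$n-1-r+(k+1)r(2r+11) \tag{2}$$
with $k^{n-1-r}$ superattracting fixed points.

The neurons computing $\mathsf T_k$ are unsaturated by Lemma B.1. The others are unsaturated at all these fixed points once the $\beta_i$ avoid a finite set.

Finally, put $R=\lceil\log_2d\rceil$ and $n=d-(k+1)R(2R+11)$. If $n\ge2$, then $r\le R$, the width (2) is at most $d$, and
$$n-1-r\ \ge\ d-(k+1)R(2R+12)\ \ge\ d-\Delta(d),$$
where the first step uses $1+r\le(k+1)R$ and the second uses $R\ge1$. Pad the network to width $d$ with disconnected neurons whose biases are not critical points of $g$. If $n\le1$, then $d\le\Delta(d)$, and such neurons alone suffice. ∎

### 4.2 Perturbed Fixed Point Iteration

Using blocks of bounded width makes all local constants independent of $d$.

**Theorem 4.2** (Robust version). Let $g$ be a Chebyshev activation of degree $k\ge2$, and let $\tau\ge2$ be an integer. There are $\epsilon,M>0$, depending only on $g$ and $\tau$, with the following property. For every $d\ge\tau$, some network of width $d$ has at least $k^{d-2d\Delta(\tau)/\tau}$ unsaturated fixed points $p$ such that:

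- $J_p^\tau=0$.
- If $\|x^{(0)}-p\|_\infty\le\epsilon$, then for every $L\ge0$,
$$\|x^{(L)}-p\|_\infty\le M\,2^{-2^{\lfloor L/\tau\rfloor}}.$$
- If $\|x^{(0)}-p\|_\infty\le\epsilon$ and $x^{(t)}=f(x^{(t-1)})+\xi^{(t)}$, where $\|\xi^{(t)}\|_\infty\le\delta\le\epsilon$ for all $t$, then
$$\|x^{(L)}-p\|_\infty\le M\big(2^{-L}\|x^{(0)}-p\|_\infty+\delta\big).$$

*Proof.* For each width from $2$ to $\tau$, fix a network from Theorem 4.1. For width one, fix an unsaturated constant neuron. Split the $d$ neurons into $\lceil d/\tau\rceil\le2d/\tau$ independent blocks of width at most $\tau$. Each block loses at most $\Delta(\tau)$ in the exponent. This gives the count and the first claim.

Only finitely many blocks and block fixed points occur, and the $\ell_\infty$-norm is a maximum over blocks. So it suffices to prove the other claims for one fixed point of one block, for all sufficiently small $\epsilon$.

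Define the norm $|v|_*=\sum_{t=0}^{\tau-1}4^t\|J_p^tv\|_\infty$. Then $|J_pv|_*\le|v|_*/4$, and $\|v\|_\infty\le|v|_*\le B\|v\|_\infty$ for some $B$. Hence $|f(x)-p|_*\le|x-p|_*/2$ on some ball $|x-p|_*\le\rho$. If $\epsilon\le\rho/(2B)$, the noisy orbit stays in this ball. Summing a geometric series gives the third claim with $M=2B$.

Since $D(f^\tau)(p)=0$, there is $B'\ge1$ with $\|f^\tau(x)-p\|_\infty\le B'\|x-p\|_\infty^2$ whenever $\|x-p\|_\infty\le1$. Take $\epsilon\le1/(2B')$. Without noise, induction gives $\|x^{(j\tau)}-p\|_\infty\le2\epsilon\,2^{-2^j}$. The third claim with $\delta=0$ covers the intermediate times. ∎

### 4.3 The Cost of Fast Settling

**Theorem 4.3** (Upper bounds). Let $g$ be a polynomial of degree $k\ge2$ that takes $\nu$ distinct values at its real critical points. Let $\tau\ge1$. Every looped network of width $d$ satisfies the following:

- It has at most $k^d$ superattracting fixed points.
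- It has at most $\binom dj\nu^jk^{(d-j)(1-1/\tau)}$ fixed points with $J_p^\tau=0$ and exactly $j$ saturated neurons, where $\nu^0=1$.

*Proof.* A nilpotent $J_p$ makes $I-J_p$ invertible, so the first claim follows from Lemma 3.3.

For the second, fix the set $S$ of saturated neurons and the vector $p_S$. There are at most $\binom dj\nu^j$ choices. Let $A=[d]\setminus S$, and suppose that some fixed point $p$ with $J_p^\tau=0$ realizes this choice.

The rows of $J_p$ indexed by $S$ vanish. So the $\tau$-th power of the block $\operatorname{diag}(g'(z_A))W_{AA}$ is zero, and this block has at least $|A|/\tau$ Jordan blocks. Its diagonal factor is invertible, which gives
$$m:=\operatorname{rank}W_{AA}\le(d-j)(1-1/\tau).$$

Put $\beta=W_{AS}p_S+b_A$. If $m=0$, then $p_A=g(\beta)$ is determined. Otherwise, factor $W_{AA}=UV$ through $\mathbb R^m$. By Lemma 3.4, the fixed points being counted inject into the fixed points of $y\mapsto Vg(Uy+\beta)$ with nilpotent Jacobian. Lemma 3.3 bounds their number by $k^m$. ∎

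For a Chebyshev activation, let $N_\tau(d)$ be the maximum number of unsaturated fixed points with $J_p^\tau=0$ in a network of width $d$. Theorems 4.2 and 4.3 give, for $2\le\tau\le d$,
$$\frac d\tau\ \le\ d-\log_kN_\tau(d)\ \le\ 28(k+1)\,\frac{d\,\lceil\log_2\tau\rceil^2}{\tau}. \tag{3}$$
In particular, $N_\tau(d)=k^{d-o(d)}$ holds if and only if $\tau=\tau(d)\to\infty$.

### 4.4 General Activations

**Theorem 4.4** (Arbitrary linear rate). Let $k\ge2$. Suppose that there are $a,c\in\mathbb R$ and distinct points $\zeta_1,\dots,\zeta_k$ such that:

- $g(\zeta_i)=a\zeta_i+c$ for every $i$.
- $g$ is $C^1$ near each $\zeta_i$, with $g'(\zeta_i)\ne a$.
- The numbers $g'(\zeta_i)$ are not all zero.

Then for every $d\ge2$:

- For each $K\in(0,1)$, some network of width $d$ has at least $k^{d-\Delta(d)}$ fixed points whose Jacobians have spectral radius below $K$.
- If $g$ is affine near each $\zeta_i$, some network of width $d$ has at least $k^{d-\Delta(d)}$ fixed points $p$ such that $f^d\equiv p$ on a neighborhood of $p$.

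*Proof.* Put $R=\lceil\log_2d\rceil$ and $n=\lfloor d/k\rfloor-R(2R+1)$. If $n\le1$, then $d\le\Delta(d)$, and it suffices to take $W=0$ and all biases equal to $\zeta_1$.

Otherwise take $r$ and $\ell_i$ from Lemma A.1. Connect the lanes of Lemma B.2 by Lemma A.3, using the polynomial $h$ of Lemma B.2 and $\kappa=k$. The resulting map $F$ has $k(n-1)$ coordinates updated by one neuron each, and $kr(2r+1)$ affine registers. Their total is at most $d$. The number of fixed points supplied is
$$\prod_{i=1}^r\frac{(k\ell_i)!}{(\ell_i!)^k}\ \ge\ \frac{k^{k(n-1)}}{(d+1)^{kr}}\ \ge\ k^{d-7kR^2}\ \ge\ k^{d-\Delta(d)}.$$
The first step holds because the balanced multinomial coefficient is the largest of at most $(d+1)^k$ coefficients with sum $k^{k\ell_i}$. The second uses $k(n-1)\ge d-5kR^2$ and $d+1\le k^{2R}$.

Let the lane parameter $M$ tend to infinity. At each of these finitely many fixed points, the responses converge coefficientwise to $h^{\ell_i}$. So the determinant in Lemma A.3 converges uniformly on $|\omega|\le1/K$. Its limit has no zeros, by Lemma A.1 evaluated at $h(\omega)$. Hence all the spectral radii are below $K$ for large $M$. Fix such an $M$.

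It remains to implement the registers. Choose $\zeta\in\{\zeta_1,\dots,\zeta_k\}$ with $g'(\zeta)\ne0$, and put
$$\iota_\varepsilon(z)=\frac{g(\zeta+\varepsilon z)-g(\zeta)}{\varepsilon g'(\zeta)}.$$
As $\varepsilon\to0$, this tends to the identity in $C^1$ on bounded sets. Compose each register update with $\iota_\varepsilon$, at one neuron each, and call the result $F_\varepsilon$.

Around each fixed point, choose a norm and a small closed ball on which $\|DF\|\le K'$ for some $K'<K$. Take these balls disjoint. For small $\varepsilon$, the map $F_\varepsilon$ sends each ball into itself and has derivative of norm below $K$ there. The Banach theorem gives a fixed point in each ball. Lemma 3.4 and padding with constant neurons of bias $\zeta_1$ prove the first claim.

In the locally affine case, the responses equal $h^{\ell_i}$ for large $M$, and $F_\varepsilon=F$ near the fixed points for small $\varepsilon$. Thus $f$ is affine near $p$, with $J_p^d=0$. This proves the second claim. ∎

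## 5 CASE STUDY

We begin with the polynomial activation of [KLL+24, Theorem 5.1]. With $C=\sqrt{(15+\sqrt{65})/8}$, it equals $g(z)=G(z-C)$, where
$$G(t)=-\tfrac25t^4+\tfrac32t^2=\tfrac{45}{64}\Big(1-\mathsf T_4\big(2t/\sqrt{15}\big)\Big).$$
It is therefore a Chebyshev activation. The criterion of [KLL+24, Theorem 4.1], with the bias included in the argument of $g'$, requires $\|J_p\|_\infty<1$.

**Theorem 5.1** (The quartic activation). For this $g$ and networks of width $d$:

- The maximum number of fixed points with $\|J_p\|_\infty<1$ is exactly $2^d$.
- The maximum number of superattracting fixed points lies between $4^{d-O(\log^2d)}$ and $4^d$.
- For every $0<\gamma<4$ and all large $d$, some network has at least $\gamma^d$ fixed points satisfying the conclusions of Theorem 4.2, with $\tau,\epsilon,M$ independent of $d$.

*Proof.* The last two claims follow from Theorems 4.1–4.3, since $\Delta(\tau)/\tau\to0$.

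On $[0,\infty)$, the function $|G'(t)|=|3t-\frac85t^3|$ increases, then decreases, then increases. So $\{t\ge0:|G'(t)|\,\|w_j\|_1<1\}$ consists of at most two intervals. Label each fixed point with $\|J_p\|_\infty<1$ by recording, for every $j$, which interval contains $|z_j-C|$.

Suppose that $p\ne p'$ have the same label. For every $j$ there is a point $t_j$ in the recorded interval such that
$$|p_j-p_j'|\ \le\ |G'(t_j)|\,|z_j-z_j'|\ \le\ |G'(t_j)|\,\|w_j\|_1\|p-p'\|_\infty\ <\ \|p-p'\|_\infty,$$
where the first step uses the evenness of $G$ and the mean value theorem, the second is Hölder's inequality, and the third follows from the choice of interval. Maximizing over $j$ gives a contradiction. So there are at most $2^d$ such points.

The bound is attained by $W=I$ and $b=(C,\dots,C)$, using the two attracting fixed points of $G$ found in [KLL+24]. ∎

For a concrete instance, $n=2048$ in (2) gives width $3851$ and $2^{4072}$ superattracting fixed points.

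**Theorem 5.2** (Non-polynomial activations). The following hold, with absolute implied constants:

- For the exponential activation of [KLL+24, Theorem 5.2] and every $K\in(0,1)$, width $d$ allows $4^{d-O(\log^2d)}$ fixed points of spectral radius below $K$. For tanh, it allows $3^{d-O(\log^2d)}$.
- For ReLU, the maximum number of fixed points near which $f^d$ is constant lies between $2^{d-O(\log^2d)}$ and $2^d$. For $g(z)=\max(-1,\min(1,z))$, it lies between $3^{d-O(\log^2d)}$ and $3^d$.

*Proof.* Up to affine changes of input and output, the exponential activation is $E(t)=e^{t^3-2t^2}$. The function $E(t)-t/10-1/2$ has signs $+,-,+,-,+$ at $t=-10,-1,0,1,2$. By Sard's theorem, a small vertical shift of the line gives at least four transversal crossings. Since $E'$ has only two zeros, Theorem 4.4 applies with $k=4$.

For tanh and the clipped identity, use the line $z/2$ and $k=3$. For ReLU, use $(z+1)/2$ and $k=2$.

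For the upper bounds, choose an affine piece of $g$ for each neuron. The fixed point equation becomes a linear system. If the corresponding Jacobian is nilpotent, this system has only one solution. ∎

## 6 CONCLUSION

Looped networks can come within a quasi-polynomial factor of the Bézout bound while converging doubly exponentially to every counted fixed point. Among unsaturated fixed points, squaring the error every $\tau$ loops costs about a $1/\tau$ fraction of the exponent, as (3) shows.

All our convergence statements are local, and the basin radius and noise tolerance in Theorem 4.2 depend on $\tau$. We do not know whether one fixed noise level permits $k^{d-o(d)}$ fixed points. We also leave open whether the logarithms in (3) are necessary, and whether a loss of order $d/\tau$ persists when arbitrarily many neurons may be saturated.

# Appendix

**Roadmap.** Section A builds the controller and attaches it to abstract lanes. Section B constructs the lanes.

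## A TOOLS FOR DELAY COMPENSATION

Throughout, $\omega$ represents a delay of one step. In spectral arguments it is the reciprocal of an eigenvalue.

### A.1 A Controller of Logarithmic Degree

The following lemma refines the classical identity $(1-\omega)\prod_{i=0}^{r-1}(1+\omega^{2^i})+\omega^{2^r}=1$. Each lane needs its own factor $1-\omega$ in order to hold its own resting input.

**Lemma A.1** (Controller). Let $n\ge2$ and $r=\lceil\log_2n\rceil$. There are positive integers $\ell_1,\dots,\ell_r$ with sum $n-1$, and an $r\times r$ matrix $P$ of real polynomials of degree at most $2r$, such that
$$(1-\omega)I-P(\omega)\operatorname{diag}(\omega^{\ell_1},\dots,\omega^{\ell_r})$$
is invertible for every $\omega\in\mathbb C$.

*Proof.* Put $n_i=\lceil n/2^{r-i}\rceil$ for $0\le i\le r$. Then $n_0=1$, $n_1=2$, $n_r=n$ and $n_{i-1}=\lceil n_i/2\rceil$. For $i\in[r]$, set
$$\ell_i=n_i-n_{i-1}\ge1,\qquad \epsilon_i=2n_{i-1}-n_i\in\{0,1\}.$$

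Write $s=1-\omega$. Let $c_i$ be the Taylor polynomial of $\omega^{-n_i}$ at $\omega=1$, through degree $r-1$. Define
$$q_i=\frac{1-c_i\omega^{n_i}}{s^r},\qquad a_i=\frac{\omega^{\epsilon_i}c_{i-1}^2-c_i}{s^r},\qquad m_i=1+c_{i-1}\omega^{n_{i-1}}.$$
Both numerators vanish to order at least $r$ at $\omega=1$. So $q_i$ and $a_i$ are polynomials, and $\deg a_i\le r-1$. Since $c_0=1+s+\dots+s^{r-1}$, we have $q_0=1$. Expanding a difference of squares gives
$$q_i=m_iq_{i-1}+a_i\omega^{n_i}. \tag{4}$$

For $e=(e_1,\dots,e_r)$, define
$$e_0:=-\omega\Big(c_re_r+\sum_{j=1}^ra_js^je_j\Big),\qquad (Pe)_i:=e_{i-1}-s\,\omega^{\epsilon_i}c_{i-1}e_i .$$
The entries of $P$ have degree at most $2r$.

At $\omega=0$, the matrix in the statement is $I$. Now let $\omega\ne0$, let $u$ lie in its kernel, and put $e_i=\omega^{\ell_i}u_i$. Multiply the $i$-th equation of $su=Pe$ by $\omega^{\ell_i}$. Since $\ell_i+\epsilon_i=n_{i-1}$, we obtain
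$$\omega^{\ell_i}e_{i-1}=s\,m_ie_i. \tag{5}$$

Let $\Sigma_i=e_0+\omega\sum_{j=1}^ia_js^je_j$. We claim that $\omega^{n_i}\Sigma_i=\omega s^iq_ie_i$. This holds for $i=0$. For $i\ge1$,
$$\begin{aligned}
\omega^{n_i}\Sigma_i&=\omega^{\ell_i}\cdot\omega s^{i-1}q_{i-1}e_{i-1}+\omega^{n_i+1}a_is^ie_i\\
&=\omega s^i\big(m_iq_{i-1}+a_i\omega^{n_i}\big)e_i\\
&=\omega s^iq_ie_i,
\end{aligned}$$
where the first step uses the induction hypothesis, the second uses (5), and the third uses (4).

The definition of $e_0$ says that $\Sigma_r=-\omega c_re_r$. Hence
$$0=\omega\big(s^rq_r+c_r\omega^{n_r}\big)e_r=\omega e_r.$$
So $e_r=0$, and (5) gives $e_{r-1}=\dots=e_1=0$. Therefore $u=0$. ∎

For example, $n=4$ gives $(\ell_1,\ell_2)=(1,2)$ and
$$P=\begin{pmatrix}-2s&-\omega(1+2s)^2\\1&-s(1+2s)\end{pmatrix}.$$
The matrix in the lemma then has determinant $(1-B)(1+B)+B^2=1$, where $B=3\omega^2-2\omega^3$.

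### A.2 Closing the Loop

**Definition A.2** (Lane). A *lane* has a state $y\in\mathbb R^m$, an input $u\in\mathbb R$, an update $y^+=\Phi(y,u)$, and an output $e=\theta u+\langle v,y\rangle+v_0$. We call $\theta$ its *direct gain*.

A *rest point* is a pair $(y,u)$ with $\Phi(y,u)=y$ and $e=0$, near which $\Phi$ is $C^1$. It has the polynomial $H$ as its *response* if, for every $\omega\in\mathbb C$, every complex solution of
$$\dot y=\omega\big(\partial_y\Phi\,\dot y+\partial_u\Phi\,\dot u\big)$$
has the following two properties:

- The output variation $\dot e:=\theta\dot u+v^\top\dot y$ equals $H(\omega)\dot u$.
- If $\dot u=0$, then $\dot y=0$.

**Lemma A.3** (Closed loop). Take $r$, $\ell_i$ and $P$ from Lemma A.1. Let $\kappa\ge1$, and let $h$ be a real polynomial of degree at most $\kappa$ with $h(1)=1$. Consider $r$ lanes with direct gains $h(0)^{\ell_i}$. One can add $\kappa r(2r+1)$ scalar registers with affine updates, and make each input an affine function of the total state, so that the resulting map $F$ satisfies the following:

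- Each choice of one rest point per lane gives a fixed point of $F$, and different choices give different fixed points.
- If the chosen rest points have responses $H_i$, and $1/\omega$ is a nonzero eigenvalue of the Jacobian there, then
$$\det\Big((1-h(\omega))I-P(h(\omega))\operatorname{diag}(H_i(\omega))\Big)=0.$$

*Proof.* Write $1-h(\omega)=\sum_{t=0}^{\kappa}\alpha_t\omega^t$ and $P(h(\omega))=\sum_{t=0}^{2r\kappa}Q_t\omega^t$. Let $u^{[0]},e^{[0]}\in\mathbb R^r$ be the current inputs and outputs. Add vector registers $u^{[1]},\dots,u^{[\kappa]}$ and $e^{[1]},\dots,e^{[2r\kappa]}$, with updates
$$(u^{[t]})^+=u^{[t-1]},\qquad (e^{[t]})^+=e^{[t-1]}.$$

Determine the current inputs from
$$\sum_t\alpha_tu^{[t]}=\sum_tQ_te^{[t]}. \tag{6}$$
After we substitute the output formulas and collect terms, the coefficient of $u^{[0]}$ is
$$(1-h(0))I-P(h(0))\operatorname{diag}(h(0)^{\ell_i}).$$
This matrix is invertible by Lemma A.1. So (6) defines $u^{[0]}$, and hence $e^{[0]}$, as affine functions of the state.

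Given rest points with input vector $u^*$, set $u^{[t]}=u^*$ and $e^{[t]}=0$ for $t\ge1$. Since $\sum_t\alpha_t=0$, the unique solution of (6) is $u^{[0]}=u^*$, with $e^{[0]}=0$. This state is fixed, and it determines the chosen rest points.

Now take an eigenvector with eigenvalue $1/\omega$. The register updates give $\dot u^{[t]}=\omega^t\dot u^{[0]}$ and $\dot e^{[t]}=\omega^t\dot e^{[0]}$. Definition A.2 gives $\dot e_i^{[0]}=H_i(\omega)\dot u_i^{[0]}$. By (6), the vector $\dot u^{[0]}$ lies in the kernel of the stated matrix. It is nonzero, since otherwise all register and lane components of the eigenvector would vanish. ∎

## B CONSTRUCTION OF THE LANES

### B.1 Chebyshev Activation

The slope of $\mathsf T_N$ varies from root to root. Identity (1) lets a circuit of constant size cancel this slope exactly.

**Lemma B.1** (Exact lane). For every $k\ge2$ and $\ell\ge1$, there is a lane with direct gain zero such that:

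- It has $k^{\ell-1}$ rest points with response $\omega^\ell$.
- Its update uses $\ell-1$ evaluations of $\mathsf T_k$. At these rest points, none of them is at a critical point.
- Its remaining coordinates are affine combinations of ten terms in total, each an affine form or the square of one.

*Proof.* Put $N=k^{\ell-1}$ and $t_0=u$. The state is $(t_1,\dots,t_{\ell-1},a,\gamma,\sigma,\mu,\eta,e)$, and the output is $e$. The updates are
$$t_j^+=\mathsf T_k(t_{j-1}),\qquad a^+=1-u^2,\qquad \gamma^+=a\eta,\qquad \sigma^+=\eta^2,$$
$$\mu^+=\eta,\qquad \eta^+=\tfrac12(3\mu-\gamma\sigma),\qquad e^+=\gamma\,t_{\ell-1}/N.$$
A product is a difference of two squares, so the last six updates use $1+2+1+1+3+2=10$ terms.

Let $u$ be any of the $N$ roots of $\mathsf T_N$. Set
$$t_j=\mathsf T_{k^j}(u),\quad a=1-u^2,\quad \eta=\mu=\mathsf T_N'(u)/N,\quad \gamma=1/\eta,\quad \sigma=\eta^2,\quad e=0.$$
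We have $t_{\ell-1}=0$, and $a\eta^2=1$ by (1). So this is a rest point. The chain rule gives $\prod_{j=0}^{\ell-2}\mathsf T_k'(t_j)=N\eta\ne0$, which proves the claim about critical points.

The linearized equations give $\dot t_{\ell-1}=\omega^{\ell-1}N\eta\,\dot u$. Therefore
$$\dot e=\frac\omega N\big(\gamma\,\dot t_{\ell-1}+t_{\ell-1}\dot\gamma\big)=\omega^\ell\dot u,$$
where the second step uses $t_{\ell-1}=0$ and $\gamma\eta=1$.

Suppose that $\dot u=0$. Then $\dot t_j=\dot a=\dot e=0$, and
$$\dot\mu=\omega\dot\eta,\qquad \dot\gamma=\omega a\dot\eta,\qquad \dot\sigma=2\omega\eta\dot\eta.$$
It follows that $\dot\eta=\frac{\omega^2}2(3-a\sigma-2\gamma\eta)\dot\eta=0$. So all state variations vanish. ∎

### B.2 General Activation

For a general activation we keep each preactivation close to one of the crossings. In the limit, the response depends only on how often each crossing is used.

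**Lemma B.2** (Approximate lane). Assume the hypotheses of Theorem 4.4, and put
$$\Pi=\prod_{i=1}^k\big(g'(\zeta_i)-a\big),\qquad h(\omega)=\frac1\Pi\prod_{i=1}^k\big(\omega g'(\zeta_i)-a\big).$$
For every $\ell\ge1$ and all large $M$, there is a lane with direct gain $h(0)^\ell$ such that:

- It has $k\ell$ coordinates, each updated by one neuron.
- It has a distinct rest point for each word in $[k]^{k\ell}$ that uses every letter exactly $\ell$ times.
- The response at each of these rest points tends coefficientwise to $h^\ell$ as $M\to\infty$. If $g$ is affine near every $\zeta_i$, it equals $h^\ell$ for large $M$.

*Proof.* Put $m=k\ell$. Define affine forms of $(y,u)$ by
$$z_1=u,\qquad z_{j+1}=M(y_j-az_j-c)\quad(j\in[m]).$$
Use the updates $y_j^+=g(z_j)$ and the output $e=z_{m+1}/(M^m\Pi^\ell)$. The direct gain is $(-a)^m/\Pi^\ell=h(0)^\ell$.

Let $\phi(z)=g(z)-az-c$. Choose disjoint bounded open intervals $I_i\ni\zeta_i$ on which $\phi$ is a $C^1$ diffeomorphism onto a neighborhood of zero. Let $\psi_i$ be its inverse there. Given a word $\sigma$, define backwards
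$$z_{m+1}=0,\qquad z_j=\psi_{\sigma_j}(z_{j+1}/M).$$
For large $M$ this is well defined, and $z_j\to\zeta_{\sigma_j}$ as $M\to\infty$.

Set $u=z_1$ and $y_j=g(z_j)$. The affine forms then take exactly the values $z_j$, so $(y,u)$ is a rest point. It determines $\sigma$, because $z_j\in I_{\sigma_j}$.

The linearized equations give $\dot y_j=\omega g'(z_j)\dot z_j$ and $\dot z_{j+1}=M(\omega g'(z_j)-a)\dot z_j$. Thus $\dot u=0$ forces $\dot y=0$, and the response is
$$H(\omega)=\Pi^{-\ell}\prod_{j=1}^m\big(\omega g'(z_j)-a\big).$$
Every letter occurs $\ell$ times, so $H\to h^\ell$. In the locally affine case, $g'(z_j)=g'(\zeta_{\sigma_j})$ for large $M$, which gives $H=h^\ell$. ∎
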